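\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cobs}[1]{O^c_{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Completeness of Principal Observables \\ and Blind Spots of Principal Observable Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The principal observables of a compact metric measure space $(X,d,\mu)$ are uncorrelated 1-Lipschitz functions that successively maximize variance. They have been proposed as coordinates for $X$ and as basis functions for signals on $X$. We ask whether, together with the constants, they span $L^2(\mu)$. We prove that they do if their standard deviations satisfy $\sum_n (\log \sigma_n)^2/n^2=\infty$, and that this threshold is sharp: every decay rate for which the series converges admits an incomplete sequence of principal observables. The loss of information can be almost total. Any compact metric measure space $Z$ can be enlarged by countably many points of arbitrarily small total mass to a compact space with a full sequence of principal observables that are all constant on $Z$. For $n$-point spaces, the worst-case distortion of the embedding by all principal observables is exponential in $n$.
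\end{abstract}

\section{Introduction}

Networks, shapes and other data without a linear structure are commonly modeled as metric measure spaces ($mm$-spaces) $(X,d,\mu)$. Karacam, Mio and Okutan \cite{kmo} extended principal component analysis (PCA) to this setting by letting 1-Lipschitz functions, called \emph{observables}, take the place of linear projections. In their \emph{principal observable analysis} (POA), the $n$th principal observable $\phi_n$ is a mean-zero observable whose variance $\sigma_n^2$ is as large as possible subject to being uncorrelated with $\phi_1,\ldots,\phi_{n-1}$. They put these functions to two uses. The maps $\imath_k=(\phi_1,\ldots,\phi_k)$ embed the data in $(\real^k,\|\cdot\|_\infty)$, and the orthonormal system $u_0=1$, $u_n=\phi_n/\sigma_n$, approximates a signal $f$ by
\begin{equation}\label{E:expansion}
f_k=\sum_{i=0}^k \langle f,u_i\rangle\, u_i .
\end{equation}

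PCA loses nothing if all components are kept. This paper asks whether the same is true of POA. Does $f_k$ converge to $f$ in $L^2(\mu)$, and do the principal observables separate the points of the support of $\mu$? There is a tempting argument that they should. Compactness forces $\sigma_n\to0$, so a Lipschitz function orthogonal to every $u_n$ vanishes almost everywhere, and Lipschitz functions are dense in $L^2(\mu)$. However, a non-trivial closed subspace can meet a dense subspace only at the origin. We show that this occurs, and that both questions have a negative answer.

We determine exactly which decay rates of the variances guarantee completeness. If
\[
\sum_{n\geq 1} \frac{(\log\sigma_n)^2}{n^2}=\infty,
\]
then $(u_n)$ is an orthonormal basis (Theorem \ref{T:criterion}), and every monotone rate for which the series converges admits a counterexample (Theorem \ref{T:sharp}). For instance, $\sigma_n=O(e^{-n^\gamma})$ guarantees completeness if and only if $\gamma\geq 1/2$. We then show that an arbitrary compact $mm$-space can be hidden from all principal observables at once, by adding outliers of arbitrarily small total mass (Theorem \ref{T:blind}). Finally, for finite spaces, where completeness is automatic, the embedding by all principal observables can contract distances by a factor exponential in the number of points, but no more (Theorem \ref{T:distortion}).

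As noted in \cite{kmo}, principal observables need not be unique. Our positive results hold for every choice. In the counterexamples each $\phi_n$ is an exact global maximizer, but there are ties, and we specify how they are broken.

The study of $mm$-spaces through observables goes back to Gromov \cite{gromov}, and for graphs $\sigma_1^2$ is the spread constant of Alon, Boppana and Spencer \cite{abs}. In \cite{kmo}, the existence of principal observables is proven, while the quality of $\imath_k$ and $f_k$ is examined experimentally. Dos Santos, Mauri, Mio and Needham \cite{smmn} show that a measure is determined by its push-forwards under observables, which does not address the variance-maximizing ones. We know of no earlier result on completeness or distortion for POA. The rule that selects $\phi_n$ also appears in Pietsch's comparison of Gelfand and Hilbert numbers (see \cite{ullrich}), where only finite initial segments matter. It differs from the greedy rule of the reduced basis method \cite{binev}, which maximizes the distance to the current span and converges on every compact set. A precedent for a sharp convergence criterion is Temlyakov's theorem on weak greedy algorithms \cite{temlyakov}, which concerns a different algorithm and its tolerance to inexact maximization.

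\paragraph{Organization.} Section \ref{S:criterion} proves the completeness criterion and Section \ref{S:failure} states the negative results. Section \ref{S:model} constructs examples for a constrained version of the maximization problem, and Section \ref{S:transfer} converts them into instances of POA. Section \ref{S:proofs} finishes the proofs and Section \ref{S:summary} discusses what remains open. A lemma on Hadamard matrices is proven in the appendix.

%---------------------------

\section{A Criterion for Completeness}\label{S:criterion}

An $mm$-space is a compact metric space with a Borel probability measure. As in \cite{kmo}, $O(X)$ is the set of observables and $\cobs{\mu}$ is the subset of those with mean zero. Members of $\cobs{\mu}$ are bounded by $\diam X$. Norms and inner products without subscripts are those of $L^2$. An $r$-net is a finite subset that comes within distance $r$ of every point.

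\begin{definition}
Let $K$ be a set of square-integrable functions. A finite or infinite sequence in $K$ is \emph{greedy} if each term has positive norm and maximizes the norm among the members of $K$ orthogonal to all previous terms. A \emph{principal sequence} of $(X,d,\mu)$ is a greedy sequence $(\phi_n)$ in $\cobs{\mu}$ that is infinite or cannot be prolonged. We write $\sigma_n=\|\phi_n\|$, and $\sigma_n=0$ past the end of a finite sequence. The sequence is \emph{complete} if $u_0=1$ and the functions $u_n=\phi_n/\sigma_n$ form an orthonormal basis of $L^2(\mu)$.
\end{definition}

The numbers $\sigma_n$ are non-increasing. They are controlled by the quantization errors and covering radii
\[
e_n(\mu)=\inf_{1\leq |F|\leq n}\|d(\cdot,F)\| \ \leq\ e_n(X)=\inf_{1\leq |F|\leq n}\|d(\cdot,F)\|_\infty ,
\]
where $F$ ranges over subsets of $X$.

\begin{lemma}\label{L:decay}
Every principal sequence satisfies $\sigma_{2n}\leq\sqrt2\, e_n(\mu)$.
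\end{lemma}

\begin{proof}
Assume that $\sigma_{2n}>0$ and let $|F|\leq n$. Partition $X$ into Borel cells by assigning to each point a nearest point of $F$. Let $Q$ be the orthogonal projection onto the functions that are constant on cells. Then $Q$ has rank at most $n$ and $\|\phi_i-Q\phi_i\|\leq\|d(\cdot,F)\|$. Hence
\[
2n=\sum_{i=1}^{2n}\|Qu_i\|^2+\sum_{i=1}^{2n}\|u_i-Qu_i\|^2\leq n+2n\,\|d(\cdot,F)\|^2/\sigma_{2n}^2 . \qedhere
\]
\end{proof}

\begin{theorem}\label{T:criterion}
An incomplete principal sequence is infinite and satisfies $\sum_n(\log\sigma_n)^2/n^2<\infty$. In particular, suppose that $\epsilon_n\in(0,1]$ and
\begin{equation}\label{E:series}
\sum_{n\geq1}\frac{(\log\epsilon_n)^2}{n^2}=\infty .
\end{equation}
Then a principal sequence is complete whenever $\sigma_n=O(\epsilon_n)$ or $e_n(X)=O(\epsilon_n)$.
\end{theorem}

\begin{proof}
Let $f$ be a non-constant Lipschitz function, with Lipschitz constant $\Lip(f)$. Set
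\[
a_i=\langle f,u_i\rangle \quad\text{and}\quad \Lambda_n=\Lip(f)+\sum_{1\leq i<n}|a_i|/\sigma_i .
\]
With $f_{n-1}$ as in \eqref{E:expansion}, the function $(f-f_{n-1})/\Lambda_n$ lies in $\cobs{\mu}$ and is orthogonal to $\phi_1,\ldots,\phi_{n-1}$. Therefore
\begin{equation}\label{E:key}
\|f-f_{n-1}\|\leq\sigma_n\Lambda_n .
\end{equation}
If the sequence is incomplete, the density of Lipschitz functions lets us choose $f$ at a distance $\kappa>0$ from the span of the $u_n$. Then $\sigma_n\Lambda_n\geq\kappa$ at every step. Thus the sequence does not terminate, and
\[
\Lambda_{n+1}=\Lambda_n+|a_n|/\sigma_n\leq\Lambda_n(1+|a_n|/\kappa).
\]
It follows that
\[
\log\frac1{\sigma_1}\leq\log\frac1{\sigma_n}\leq\log\frac{\Lambda_n}{\kappa}\leq\log\frac{\Lambda_1}{\kappa}+\frac1\kappa\sum_{i=1}^{n}|a_i| .
\]
The inequalities of Hardy and Bessel give $\sum_n\big(\frac1n\sum_{i=1}^n|a_i|\big)^2\leq4\|f\|^2$, which proves the first statement. By Lemma \ref{L:decay}, either hypothesis of the second statement yields $\sigma_{2n}=O(\epsilon_n)$. Then $|\log\epsilon_n|\leq|\log\sigma_{2n}|+O(1)$, so incompleteness would contradict \eqref{E:series}.
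\end{proof}

\begin{corollary}\label{C:generic}
On any compact metric space, the probability measures all of whose principal sequences are complete form a residual set in the weak topology.
\end{corollary}

\begin{proof}
For each $N$, the set of $\mu$ such that $e_n(\mu)<2^{-n}$ for some $n\geq N$ is open. It is dense because it contains all finitely supported measures. If $\mu$ lies in all of these sets, then by Lemma \ref{L:decay} no infinite principal sequence has $(\log\sigma_n)/n\to0$. Now apply Theorem \ref{T:criterion}.
\end{proof}

%---------------------------

\section{Failure of Completeness and Injectivity}\label{S:failure}

The first result of this section says that condition \eqref{E:series} cannot be weakened.

\begin{theorem}\label{T:sharp}
Let $1\geq\epsilon_1\geq\epsilon_2\geq\cdots>0$ satisfy $\sum_n(\log\epsilon_n)^2/n^2<\infty$. There is a countable $mm$-space $X$ with $e_n(X)=O(\epsilon_n)$ that has an incomplete principal sequence with $\sigma_n=O(\epsilon_n)$.
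\end{theorem}

If no rate is prescribed, the part of the data that goes undetected can be arbitrary.

\begin{theorem}\label{T:blind}
Let $(Z,d_Z,\nu)$ be an $mm$-space and $0<\epsilon<1$. There is an $mm$-space $(X,d,\mu)$ containing $Z$ isometrically such that:
\begin{enumerate}[\rm (i)]
\item $X\setminus Z$ is countable and $\mu|_Z=c\,\nu$ for some $c>1-\epsilon$;
\item $X$ has a principal sequence all of whose terms are constant on $Z$.
\end{enumerate}
\end{theorem}

For this sequence, every $\imath_k$ collapses $Z$ to a point, and every signal satisfies $\|f-f_k\|^2\geq(1-\epsilon)\Var_\nu(f)$ for all $k$. On finite spaces the collapse takes a quantitative form.

\begin{theorem}\label{T:distortion}
Let $X$ be an $mm$-space with $n\geq2$ points, all of positive mass. For every principal sequence and all $x,y\in X$,
\[
\frac{d(x,y)}{2^{n-1}-1}\leq\|\imath_{n-1}(x)-\imath_{n-1}(y)\|_\infty\leq d(x,y).
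\]
Conversely, there is $c>1$ such that, for infinitely many $n$, some such space has a principal sequence and points $x\neq y$ with $\|\imath_{n-1}(x)-\imath_{n-1}(y)\|_\infty\leq c^{-n}d(x,y)$.
\end{theorem}

The examples rest on one observation. Suppose that a cloud of points lies at distance $r$ from $x$. An observable that takes both values $\pm r$ on the cloud must vanish at $x$. Moving its value at $x$ to $t$ gains variance of order $t^2$, but loses variance of order $|t|$ on the cloud. A finite cloud can hold $x$ in place for only finitely many steps, so we arrange for the observables carried by each cloud to prepare a smaller one that takes over.

%---------------------------

\section{A Constrained Model}\label{S:model}

In this section the mean-zero condition is replaced by orthogonality to a finite family $\G_0$ of our choice. We first write down the desired greedy sequence and then define a metric from it.

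\subsection{Construction}\label{S:construction}

The next lemma mixes given functions with the oscillations of a cloud, in such a way that all resulting functions have the same absolute value.

\begin{lemma}\label{L:hadamard}
Let $p\geq9$ be a power of $9$, let $P\geq2$ be a power of $2$, and let $r>0$. In a measure space, let $B$ be a union of $4(P-1)$ disjoint groups of $p+1$ points, all points having the same mass and $B$ having mass $b>0$. Let $W$ be the space of functions that vanish off $B$ and sum to zero on each group. Let $v_1,\ldots,v_{4p}$ be orthogonal functions that vanish on $B$ and satisfy
\[
\|v_i\|^2=\frac{b\,r^2}{4p(P-1)} .
\]
Then $W\oplus\operatorname{span}\{v_1,\ldots,v_{4p}\}$ has an orthogonal basis whose members have the form $w+\sum_{i=1}^{4p}\pm v_i$, where $w\in W$ and $|w|=r$ on $B$.
\end{lemma}

\begin{proof}
See Appendix \ref{A:hadamard}.
\end{proof}

\paragraph{Parameters.} Let $(Z,d_Z)$ be a non-empty compact metric space with a finite Borel measure $\nu$, possibly zero. Fix decreasing positive sequences $(r_k)_{k\geq1}$, $(\rho_k)_{k\geq0}$ and $(b_k)_{k\geq0}$, with $r_k\to0$ and $\sum b_k<\infty$. Fix also $r_k$-nets $N_k$ and $\rho_k$-nets $N_k'$ of $Z$. We assume that, for $k\geq1$,
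\begin{equation}\label{E:balance}
\rho_{k-1}\leq r_k \quad\text{and}\quad
\rho_{k-1}\Big(\nu(Z)+2\sum_{l\geq k-1}b_l\Big)+\sum_{l>k}b_lr_l\leq\frac{b_kr_k}{4|N_k|} .
\end{equation}
For $k\geq 1$, choose a power $P_k\geq 2$ of $2$ so large that
\begin{equation}\label{E:P}
G_k:=4(P_k-1)\geq|N_k| \quad\text{and}\quad \frac{r_k}{\sqrt{P_k-1}}\leq\frac{\rho_k}2 .
\end{equation}
Finally, for $k\geq0$, choose a power $p_k\geq 9$ of $9$ so large that
\begin{equation}\label{E:p}
4p_k>G_{k+1}+|N_k'| \quad\text{and}\quad \frac{b_k}{4p_k}\leq\frac{b_{k+1}}{G_{k+1}} .
\end{equation}

\paragraph{Points and masses.} We enlarge $(Z,\nu)$ to a finite measure space $(Y,m)$ by adding atoms, and extend the identity of $Z$ to a map $\pi\colon Y\to Z$. The atoms of \emph{level} $k\geq 0$ are the following.
\begin{itemize}
\item A \emph{cloud} $B_k$, which is empty for $k=0$. For $k\geq1$ it consists of $G_k$ groups of $p_k+1$ points and carries the uniform measure of mass $b_k$. The map $\pi$ sends each group to a point of $N_k$, and each point of $N_k$ receives at least $G_k/(2|N_k|)$ groups.
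\item A set $A_k$ of $4p_k-G_{k+1}-1$ \emph{anchors}, each of mass $b_k/(4p_k)$, with $\pi(A_k)=N_k'$.
\item A \emph{relay} $x_k$, of mass $b_0$ if $k=0$ and $b_k/(4p_k)$ if $k\geq1$. The point $\pi(x_k)$ is arbitrary.
\end{itemize}
Such a map $\pi$ exists by \eqref{E:P} and \eqref{E:p}. Level $k$ has mass at most $2b_k$.

\paragraph{Functions.} Let $\xi_k=\one_{x_k}/\|\one_{x_k}\|$ and $h_0=\xi_0$. For $k\geq1$, let $\theta_k=\arcsin\big((4p_k)^{-1/2}\big)$ and
\begin{equation}\label{E:relay}
h_k=\cos\theta_k\,h_{k-1}+\sin\theta_k\,\xi_k,\qquad \eta_k=\cos\theta_k\,\xi_k-\sin\theta_k\,h_{k-1}.
\end{equation}
Then $\eta_1,\ldots,\eta_k,h_k$ is an orthonormal basis of the functions supported on $\{x_0,\ldots,x_k\}$. Moreover, $h_k(x_k)=b_k^{-1/2}$ and $0<h_k(x_j)\leq b_j^{-1/2}$ for $j\leq k$. In particular, $|\eta_k|\leq(4p_k/b_k)^{1/2}$.

Let $\G_0$ consist of the indicators of the anchors in $A_0$ and of the groups of $B_1$, each multiplied by $\rho_0/2$. For $k\geq1$, consider $\eta_k$, the indicators of the anchors in $A_k$, and the indicators of the groups of $B_{k+1}$. These are $4p_k$ functions with disjoint supports. Scale each to have squared norm $b_kr_k^2/(4p_k(P_k-1))$. By \eqref{E:P} and \eqref{E:p}, they are then bounded by $\rho_k/2$. Let $\G_k$ be the basis obtained by applying Lemma \ref{L:hadamard} to these functions, with $B=B_k$ and $r=r_k$.

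The spans of the families $\G_k$ are mutually orthogonal, so $\G=\bigcup_{k\geq 0}\G_k$ is an orthogonal system. Every $g\in\G_k$ satisfies
\begin{equation}\label{E:support}
g=0 \text{ off } B_k\cup A_k\cup B_{k+1}\cup\{x_0,\ldots,x_k\},\qquad
|g|=r_k \text{ on } B_k,\qquad |g|\leq\rho_k/2 \text{ off } B_k .
\end{equation}
For $k\geq1$, the function $\alpha_k:=|g|$ is the same for all $g\in\G_k$.

\paragraph{The metric.} For $x,y\in Y$, define
\begin{equation}\label{E:metric}
d(x,y)=\max\Big\{d_Z(\pi x,\pi y),\ \sup_{g\in\G}|g(x)-g(y)|\Big\}.
\end{equation}
This pseudometric extends $d_Z$ and makes every $g\in\G$ an observable. The span of $\G$ contains the indicator of every anchor and every cloud point. It also contains each $\eta_k$, which is positive at $x_k$, negative at the earlier relays, and zero on $Z$. Hence $d$ is a metric. By \eqref{E:support},
\begin{equation}\label{E:close}
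d(x,\pi x)\leq r_k \quad\text{for every $x$ of level $k\geq1$.}
\end{equation}
Since the levels are finite, $r_k\to 0$ and $Z$ is compact, $(Y,d)$ is compact.

\subsection{Optimality}

\begin{proposition}\label{P:model}
Listing the members of $\G_1$, then those of $\G_2$, and so on, gives a greedy sequence in $\{f\in O(Y)\colon f\perp\G_0\}$. If $\sum_k1/p_k<\infty$, then some non-zero $h\in L^2(m)$ is orthogonal to all of $\G$.
\end{proposition}

\begin{proof}
Fix $k\geq1$ and let $f\in O(Y)$ be orthogonal to $\G_0,\ldots,\G_{k-1}$. For the first statement, it suffices to show that $\|f\|\leq\|\alpha_k\|$.

By orthogonality, $f$ vanishes on $A_j\cup B_j$ for $j<k$, sums to zero on each group of $B_k$, and is a multiple of $h_{k-1}$ on $\{x_0,\ldots,x_{k-1}\}$. Since $h_{k-1}(x_{k-1})=b_{k-1}^{-1/2}$, these relays contribute $b_{k-1}f(x_{k-1})^2$ to $\|f\|^2$. Let
\[
T=Z\cup\{x_l\colon l\geq k-1\}\cup\bigcup_{l\geq k}A_l\cup\bigcup_{l>k}B_l ,
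\]
and let $m'$ be the restriction of $m$ to $T$ with the mass of $x_{k-1}$ changed to $b_{k-1}$. Then
\begin{equation}\label{E:norms}
\|f\|^2=\int_{B_k}f^2\,dm+\int_Tf^2\,dm' \quad\text{and}\quad \|\alpha_k\|^2=b_kr_k^2+\int_T\alpha_k^2\,dm' ,
\end{equation}
the second identity being the first one applied to a member of $\G_k$.

We now bound distances in $B_k\cup A_{k-1}\cup T$ using \eqref{E:support}. On this set, the members of $\G_l$ vanish if $l<k-1$, and are bounded by $\rho_{k-1}/2$ if $l=k-1$. They vanish on $A_{k-1}$ if $l\geq k$. If $l>k$, they also vanish on $B_k$ and are bounded by $r_k$. Consequently:
\begin{enumerate}[(a)]
\item if $y\in B_k$, $x\in T\cup A_{k-1}$ and $d_Z(\pi x,\pi y)\leq r_k$, then $d(x,y)\leq r_k+\alpha_k(x)$;
\item if $o\in A_{k-1}$, $x\in T$ and $d_Z(\pi x,\pi o)\leq\rho_{k-1}$, then $d(x,o)\leq\rho_{k-1}+\sum_{l>k}r_l\one_{B_l}(x)$.
\end{enumerate}
Both $f$ and $\alpha_k$ vanish on $A_{k-1}$, and $\pi(A_{k-1})$ is a $\rho_{k-1}$-net. Thus (a) gives $|f|\leq r_k$ on $B_k$. Since $m'(T)\leq\nu(Z)+2\sum_{l\geq k-1}b_l$, (b) and \eqref{E:balance} give
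\begin{equation}\label{E:l1}
\int_T|f|\,dm'\leq\frac{b_kr_k}{4|N_k|} .
\end{equation}

Let $\delta=\sup_T(|f|-\alpha_k)_+$. Suppose that $x\in T$ and $t=|f(x)|-\alpha_k(x)>0$. Changing the sign of $f$ if necessary, assume that $f(x)>0$. Choose $z\in N_k$ within distance $r_k$ of $\pi x$. By (a), $t-r_k\leq f\leq r_k$ on each group of $B_k$ lying over $z$. As in the Bhatia--Davis inequality \cite{bd}, we average
\[
(r_k-f)(f+r_k-t)\geq0
\]
over such a group. Because $f$ has mean zero there, the mean of $f^2$ is at most $r_k^2-r_kt$. These groups have total mass at least $b_k/(2|N_k|)$. Taking the supremum over $x$, we obtain
\begin{equation}\label{E:loss}
\int_{B_k}f^2\,dm\leq b_kr_k^2-\frac{b_kr_k}{2|N_k|}\,\delta ,
\end{equation}
which also holds if $\delta=0$. On the other hand, $f^2\leq\alpha_k^2+2\delta|f|$ on $T$, so \eqref{E:l1} implies that
\begin{equation}\label{E:gain}
\int_Tf^2\,dm'\leq\int_T\alpha_k^2\,dm'+\frac{b_kr_k}{2|N_k|}\,\delta .
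\end{equation}
Adding \eqref{E:loss} and \eqref{E:gain} and using \eqref{E:norms}, we conclude that $\|f\|\leq\|\alpha_k\|$.

For the second statement, \eqref{E:relay} gives $\langle h_j,h_k\rangle=\prod_{j<i\leq k}\big(1-\frac1{4p_i}\big)^{1/2}$ for $j<k$. If $\sum1/p_k<\infty$, the unit vectors $h_k$ therefore converge in $L^2(m)$ to a unit vector $h$. Since $h_k$ is orthogonal to $\G_0,\ldots,\G_k$, the limit is orthogonal to $\G$.
\end{proof}

%---------------------------

\section{From the Model to Principal Observables}\label{S:transfer}

We now show that finitely many additional points turn the constrained problem into an instance of POA. Below, an atom is a point of positive mass.

\begin{proposition}\label{P:transfer}
Let $(Y,d)$ be a compact metric space with a finite Borel measure $m\neq0$. Let $\G_0$ be a finite orthogonal family of non-zero observables, each of which is supported on finitely many atoms and vanishes at some atom. Let $(g_n)$ be a uniformly bounded greedy sequence in $\{f\in O(Y)\colon f\perp\G_0\}$, and let $\epsilon>0$. There are an $mm$-space $(X,d,\mu)$ containing $Y$ isometrically and a greedy sequence $(\phi_n)$ in $\cobs{\mu}$, infinite if $(g_n)$ is, such that:
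\begin{enumerate}[\rm (i)]
\item $X\setminus Y$ is a finite set of atoms, $\mu|_Y$ is a multiple of $m$, and $\mu(Y)>1-\epsilon$;
\item up to sign and an additive constant, each $\phi_n|_Y$ is zero, a member of $\G_0$, or one of the $g_j$;
\item there is a linear bijection from $(\G_0\cup\{g_n\})^\perp\subseteq L^2(m)$ onto $(\{1\}\cup\{\phi_n\})^\perp\subseteq L^2(\mu)$ that changes each function on $Y$ only by an additive constant.
\end{enumerate}
\end{proposition}

The proof uses the following lemma, in which distant outliers make the first principal observables impose one prescribed linear constraint on all later ones.

\begin{lemma}\label{L:delete}
Let $(Y,d,\nu)$ be an $mm$-space and $0<t\leq1/2$. Let $\psi\in\cobs{\nu}$ have positive norm, and suppose that $|\psi|$ attains its minimum at an atom $y_0$. There is an $mm$-space $(X,d,\mu)$ that contains $Y$ isometrically, with $X\setminus Y$ a non-empty finite set of atoms and $\mu|_Y=(1-t)\nu$, and there is a finite greedy sequence $\Phi$ in $\cobs{\mu}$ with the properties below, where functions on $Y$ are extended by zero:
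\begin{enumerate}[\rm (a)]
\item $\cobs{\nu}\subseteq\cobs{\mu}$;
\item the orthogonal complement of $\{1\}\cup\Phi$ in $L^2(\mu)$ is that of $\{1,\psi\}$ in $L^2(\nu)$;
\item the restriction to $Y$ of each member of $\Phi$ is a constant or $\pm\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescaling $d$ and $\psi$, assume that $\diam Y=1$. Write $\nu_0=\nu(\{y_0\})$. Let $n\geq2$ be the least power of $2$ for which the number $r>0$ defined by
\begin{equation}\label{E:r}
\frac{t\,r^2}{8n}=(1-t)\int_Y\psi^2\,d\nu \qquad\text{satisfies}\qquad tr\geq\frac{32}{\nu_0} .
\end{equation}
Set $R=r+|\psi(y_0)|$. Form $X$ by adding $8n$ \emph{cells} of mass $t/(8n)$ to $Y$. Of these, $n-1$ are pairs of points of equal mass, and the others are single points. The total mass $t'$ of the pairs lies between $t/16$ and $t/8$. The sequence $\Phi$ lists three families in order.
\begin{itemize}
\item $\Phi_1$ consists of $8n-1$ functions that vanish on $Y$ and equal $\pm R$ on each cell. The signs are given by the non-constant rows of the Sylvester--Hadamard matrix of order $8n$.
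\item $\Phi_2$ consists of the single function $R(\one_{X\setminus Y}-t)$.
\item $\Phi_3$ consists of $n$ signed sums of $\psi$ and the $n-1$ functions $r(\one_x-\one_{x'})$, one for each pair $\{x,x'\}$. The signs are given by the rows of a Hadamard matrix of order $n$.
\end{itemize}
By \eqref{E:r}, the summands in $\Phi_3$ have equal norms. Thus $\{1\}\cup\Phi$ is an orthogonal system, and its span is that of $\one_Y$, $\psi$ and the functions supported on $X\setminus Y$. This gives (b) and (c). The variances in the three families are
\[
\lambda_1=tR^2,\qquad \lambda_2=t(1-t)R^2,\qquad \lambda_3=t'r^2+(1-t)\int_Y\psi^2\,d\nu .
\]

Define $d(x,y)=\sup|g(x)-g(y)|$ on $X$, where $g$ ranges over $\Phi\cup\cobs{\nu}$. This is a metric that extends the given one, and $\Phi\cup\cobs{\nu}\subseteq\cobs{\mu}$, which gives (a). If $\{o\}$ is a one-point cell, $\{x,x'\}$ is a pair and $y\in Y$, then
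\[
d(o,y)\leq R,\qquad d(x,x')\leq2r,\qquad d(x,y)\leq r+|\psi(y)| .
\]
The last bound uses $R\leq r+|\psi(y)|$, and it includes $d(x,y_0)\leq R$. It remains to prove that the three families are optimal in turn. Let $f\in O(X)$.

\smallskip
\emph{Step 1: $\Var f\leq\lambda_1$.} Adding a constant and changing sign, assume that $f(y_0)=0$ and that $\delta:=\max_Y|f|=\max_Yf$. Then $\delta\leq1$ and $|f|\leq R$ off $Y$. On the union $C$ of the one-point cells we have $\delta-R\leq f\leq R$, and hence $f^2\leq R^2-\delta R+\delta f$. Let $M=\int_X f\,d\mu$. Since $\mu(C)\geq7t/8$ and $\int_Cf\,d\mu\leq M+tR/8+1$,
\[
\Var f\leq tR^2-\tfrac78t\delta R+\delta\big(M+\tfrac18tR+1\big)+\delta^2-M^2
\leq\lambda_1-\delta\big(\tfrac34tR-3\big)\leq\lambda_1 .
\]

\smallskip
\emph{Step 2: if $f\perp\Phi_1$, then $\Var f\leq\lambda_2$.} Here $f$ has the same mean $\beta$ on all cells. Let $\bar f=\int_Yf\,d\nu$. Changing sign and adding a constant, assume that $\beta\geq\bar f$ and $\min_Yf=0$. Then $0\leq f\leq1$ on $Y$, and a one-point cell shows that $\beta\leq R$. Thus $u=R-(\beta-\bar f)$ satisfies $\bar f\leq u\leq R$. It follows that $\int_Yf^2\,d\nu\leq u$ and $f(y_0)^2\leq u/\nu_0$. On a pair, $f$ takes values $\beta\pm v$ with
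\[
0\leq v\leq R+f(y_0)-\beta\leq u+f(y_0),
\]
so that $v^2\leq2uR+2u/\nu_0$. Splitting the variance into its parts between and within $Y$ and the cells, and using $(R-u)^2\leq R^2-uR$, we get
\[
\Var f\leq t(1-t)(R-u)^2+u+\frac t8\Big(2uR+\frac{2u}{\nu_0}\Big)
\leq\lambda_2-u\Big(\frac{tR}4-\frac2{\nu_0}\Big)\leq\lambda_2 .
\]

\smallskip
\emph{Step 3: if $f\perp\{1\}\cup\Phi_1\cup\Phi_2$, then $\|f\|^2\leq\lambda_3$.} Now $f$ has mean zero on $Y$ and on every cell. In particular, $|f|\leq1$ on $Y$ and $f=0$ on $C$. Let $\delta=\max_Y(|f|-|\psi|)_+$, so that $f^2\leq\psi^2+2\delta$ on $Y$. On a pair, $f$ takes values $\pm v$ with $0\leq v\leq r$ and $v+|f(y)|\leq r+|\psi(y)|$ for all $y\in Y$. Hence $v\leq r-\delta$ and $v^2\leq r^2-r\delta$. Therefore
\[
\|f\|^2\leq\lambda_3-\delta(t'r-2)\leq\lambda_3 . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P:transfer}]
We first restore the mean-zero condition, by what amounts to a Householder reflection. Fix $s\in(0,1)$ and scale $m$ so that $m(Y)=1-s^2$. Let $X_0=Y\sqcup\{*\}$, and let $\mu_0$ extend $m$ by giving $*$ the mass $s^2$. For $g\in L^2(m)$ with $M=\int_Yg\,dm$, define
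\[
Ug=g-\frac M{1+s}\ \text{ on } Y,\qquad Ug(*)=-\frac Ms .
\]
Then $\int Ug\,d\mu_0=M-(1-s)M-sM=0$ and
\[
\|Ug\|^2=\|g\|^2-\frac{2M^2}{1+s}+\frac{(1-s)M^2}{1+s}+M^2=\|g\|^2 .
\]
Conversely, a function $f$ of mean zero on $X_0$ equals $Ug$ for $g=f|_Y-\frac s{1+s}f(*)$. Thus $U$ is an isometry onto the mean-zero subspace of $L^2(\mu_0)$.

Let $S$ be a uniform bound for $\G_0\cup\{g_n\}$. Place $*$ at distance $\max\{\diam Y,(1+1/s)S\}$ from every point of $Y$. Then $U$ maps $\G_0\cup\{g_n\}$ into $\cobs{\mu_0}$, while $U^{-1}$ maps $\cobs{\mu_0}$ into $O(Y)$. Writing $U\G_0=\{\psi_1,\ldots,\psi_L\}$, we conclude that $(Ug_n)$ is greedy in
\[
K_0=\{f\in\cobs{\mu_0}\colon f\perp\psi_1,\ldots,\psi_L\}.
\]

Fix $t\in(0,1/2]$. For $j=1,\ldots,L$, apply Lemma \ref{L:delete} to $(X_{j-1},\mu_{j-1})$ and $\psi_j$, obtaining $(X_j,\mu_j)$ and $\Phi^j$. All functions are extended by zero at each step. The lemma applies because every value of $\psi_1$ is attained at an atom, and for $j>1$ the function $\psi_j$ vanishes at the atoms just added. Let
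\[
K_j=\{f\in\cobs{\mu_j}\colon f\perp\psi_{j+1},\ldots,\psi_L\}.
\]
By (b), $\Phi^j$ lies in $K_j$, and so it is greedy in $K_j$. By (a) and (b), the members of $K_j$ orthogonal to $\Phi^j$ are exactly those of $K_{j-1}$, with all norms multiplied by the same constant. By induction, the concatenation $\Phi^j,\ldots,\Phi^1,(Ug_n)$ is greedy in $K_j$.

Take $(X,\mu)=(X_L,\mu_L)$, for which $K_L=\cobs{\mu}$. Since $\mu(Y)=(1-s^2)(1-t)^L$, property (i) holds if $s$ and $t$ are small. Property (ii) follows from (c). By (b), the map $U$ followed by extension by zero is the bijection required in (iii).
\end{proof}

%---------------------------

\section{Proofs of the Negative Results}\label{S:proofs}

It remains to choose the parameters of Section \ref{S:construction}. The family $\G_0$ defined there satisfies the hypotheses of Proposition \ref{P:transfer}, since its members vanish at $x_0$, and all of $\G$ is bounded by $r_1$.

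\begin{proof}[\bf Proof of Theorem \ref{T:blind}]
Let $r_k=2^{-k}$ and choose any $r_k$-nets $N_k$. Let $b_0=\epsilon/10$, $b_1=b_0/2$, and $b_{k+1}=b_k/(8|N_k|)$ for $k\geq1$. Then
\[
\sum_{l>k}b_lr_l\leq b_{k+1}r_k=\frac{b_kr_k}{8|N_k|},
\]
so \eqref{E:balance} holds if the $\rho_k$ are small enough. Choose $N_k'$, $P_k$ and $p_k$ accordingly. The resulting space $Y$ has $m(Z)=1$ and $m(Y\setminus Z)\leq4b_0<\epsilon/2$. Apply Propositions \ref{P:model} and \ref{P:transfer}, the latter with $\epsilon/2$ in place of $\epsilon$. We obtain a space $X$ with $\mu(Z)>1-\epsilon$ and an infinite greedy sequence in $\cobs{\mu}$, that is, a principal sequence. Every member of $\G$ vanishes on $Z$. By Proposition \ref{P:transfer}(ii), every term of the sequence is constant on $Z$.
\end{proof}

For the other two theorems, let $Z$ consist of two points at distance $1$, and take
\begin{equation}\label{E:geometric}
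\nu=0,\qquad N_k=N_k'=Z,\qquad r_k=b_k=4^{-k},\qquad \rho_k=4^{-k-5},\qquad P_k=P=2^{23}.
\end{equation}
The second inequality in \eqref{E:balance} becomes $\frac1{24}+\frac1{15}\leq\frac18$, which is true. Condition \eqref{E:P} holds as well, and \eqref{E:p} holds for any powers of $9$ with $p_k\geq9^8>2^{25}$.

\begin{proof}[\bf Proof of Theorem \ref{T:sharp}]
Replacing $\epsilon_n$ by $\epsilon_n/n$, we may assume that the non-decreasing sequence $\ell_n=\log_4(1/\epsilon_n)$ tends to infinity. For $k\geq1$, let $n_k=\min\{n\colon\ell_n\geq k\}$. Then
\[
\sum_k\frac k{n_k}\leq\sum_k k\sum_{n\geq n_k}\frac1{n^2}=\sum_n\frac1{n^2}\sum_{1\leq k\leq\ell_n}k\leq\sum_n\frac{\ell_n^2}{n^2}<\infty .
\]
Define $q_k$ by $1/q_k=\sum_{i\geq k/2}1/n_i$. This sequence is non-decreasing, and $1/q_k\geq k/(2n_k)$. Hence
\begin{equation}\label{E:q}
\sum_k\frac1{q_k}=\sum_i\frac{2i}{n_i}<\infty \quad\text{and}\quad \sum_{j=1}^kq_j\leq kq_k\leq2n_k .
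\end{equation}
Use the parameters \eqref{E:geometric} with $p_0=9^8$. For $k\geq1$, let $p_k$ be the largest power of $9$ not exceeding $\max\{9^8,q_k/(64P)\}$. Then $\sum1/p_k<\infty$. Propositions \ref{P:model} and \ref{P:transfer} give a countable $mm$-space $X$ with a principal sequence, which is incomplete by Proposition \ref{P:transfer}(iii).

To verify the rates, let $F_k$ be the union of $X\setminus Y$, $Z$ and the levels $0,\ldots,k$. By \eqref{E:close}, $F_k$ is a $4^{-k}$-net of $X$. Level $j$ has at most $8Pp_j$ points, and this is at most $q_j/8$ for large $j$. By \eqref{E:q},
\[
|F_k|\leq n_k/4+O(1)\leq n_k/3
\]
for large $k$. Given a large $n$, choose $k$ with $n_k\leq n<n_{k+1}$. Then $\epsilon_n>4^{-k-1}$ and $\lfloor n/2\rfloor\geq|F_k|$, so
\[
e_n(X)\leq e_{\lfloor n/2\rfloor}(X)\leq4^{-k}\leq4\epsilon_n .
\]
By Lemma \ref{L:decay}, $\sigma_n\leq4\sqrt2\,\epsilon_n$ as well.
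\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:distortion}]
On $n$ points of positive mass, a principal sequence is finite. It is therefore complete and has $n-1$ terms. The upper estimate holds because each $\phi_i$ is 1-Lipschitz. The lower one follows from a doubling argument like that used for the Lebesgue constant of empirical interpolation \cite{bmnp}. Take $f=d(x,\cdot)$ in \eqref{E:key}, so that $\Lambda_1=1$. Since $|a_i|\leq\|f-f_{i-1}\|\leq\sigma_i\Lambda_i$, we have $\Lambda_{i+1}\leq2\Lambda_i$. Thus
\[
d(x,y)=\Big|\sum_{i=1}^{n-1}\frac{a_i}{\sigma_i}\big(\phi_i(x)-\phi_i(y)\big)\Big|
\leq(\Lambda_n-1)\,\|\imath_{n-1}(x)-\imath_{n-1}(y)\|_\infty ,
\]
where $\Lambda_n\leq2^{n-1}$.

For the converse, use \eqref{E:geometric} with $p_k=9^8$ for all $k$. For $k\geq1$, let $Y_k\subset Y$ be the union of $B_{k+1}$ and the levels $0,\ldots,k$, with the restricted metric and measure. It has $O(k)$ points and contains the supports of $\G_0,\ldots,\G_k$. By McShane's theorem \cite{mcshane}, an observable on $Y_k$ extends to one on $Y$. The extension has the same inner products with these families and at least the same norm. Hence the list $\G_1,\ldots,\G_k$ is greedy in $\{f\in O(Y_k)\colon f\perp\G_0\}$.

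Apply the construction of Proposition \ref{P:transfer} to $Y_k$, with $s=t=1/2$. The number of points added is bounded independently of $k$. Indeed, the number $L=|\G_0|$ of uses of Lemma \ref{L:delete} is fixed. In the first use, $y_0$ can be taken in $A_0\cup B_1\cup\{x_0,*\}$. The diameter is then bounded above, and $\|\psi\|$ and $\nu_0$ are bounded below, uniformly in $k$. By \eqref{E:r}, the number of new points and their distances are bounded above, and their masses are bounded below. Bounds of the same kind therefore hold in each subsequent use. Thus the resulting space has $n$ points, with $k\leq n\leq Ck$ for a constant $C$.

Prolong its greedy sequence to a principal sequence. Choose anchors $x,y\in A_k$ over the two different points of $Z$, so that $d(x,y)\geq1$. By \eqref{E:support} and Proposition \ref{P:transfer}(ii), each term $\phi$ of the original sequence satisfies $|\phi(x)-\phi(y)|\leq\rho_k$. By Proposition \ref{P:transfer}(iii), each further term agrees on $Y_k$, up to a constant, with a function orthogonal to $\G_k$. Such a function vanishes at $x$ and $y$. Therefore
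\[
\|\imath_{n-1}(x)-\imath_{n-1}(y)\|_\infty\leq4^{-k}\leq4^{-n/C}d(x,y). \qedhere
\]
\end{proof}

%---------------------------

\section{Summary and Discussion}\label{S:summary}

\paragraph{Summary.} A monotone bound $\sigma_n=O(\epsilon_n)$, or the same bound on the covering radii, forces principal observables to be complete exactly when $\sum(\log\epsilon_n)^2/n^2$ diverges. Completeness holds for a residual set of measures on every compact metric space. In general, however, a principal sequence can be constant on a prescribed subspace that carries almost all of the mass, and on finite spaces the full POA embedding can have exponential distortion.

\paragraph{Perspectives.} For Lipschitz signals, what fails is the linear reconstruction \eqref{E:expansion}, while the coefficients still determine the signal. If two observables $f$ and $g$ have the same inner products with $u_0,\ldots,u_{2n-1}$, then $(f-g)/2$ competes with $\phi_{2n}$, and Lemma \ref{L:decay} gives $\|f-g\|\leq2\sqrt2\,e_n(\mu)$. Reconstruction under a Lipschitz constraint thus converges on every $mm$-space.

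Our examples have highly non-uniform measures and many ties, and the constant $c$ that we obtain in Theorem \ref{T:distortion} is very close to $1$. They rule out general guarantees, but do not conflict with the experiments in \cite{kmo}. We do not know whether there is an $mm$-space all of whose principal sequences are incomplete. We also do not know whether completeness holds on compact Riemannian manifolds, whose covering radii decay too slowly for Theorem \ref{T:criterion}. By Theorem \ref{T:sharp}, a proof would have to use more than upper bounds on covering numbers.

\begin{thebibliography}{99}

\bibitem{abs} N.~Alon, R.~Boppana, and J.~Spencer. An asymptotic isoperimetric inequality. \emph{Geom. Funct. Anal.}, 8:411--436, 1998.

\bibitem{bmnp} M.~Barrault, Y.~Maday, N.~C. Nguyen, and A.~T. Patera. An `empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations. \emph{C. R. Math. Acad. Sci. Paris}, 339:667--672, 2004.

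\bibitem{bd} R.~Bhatia and C.~Davis. A better bound on the variance. \emph{Amer. Math. Monthly}, 107:353--357, 2000.

\bibitem{binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.}, 43:1457--1472, 2011.

\bibitem{smmn} E.~L. dos Santos, L.~V. Mauri, W.~Mio, and T.~Needham. The observable Wasserstein distance. arXiv:2605.09916, 2026.

\bibitem{gromov} M.~Gromov. \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, 1999.

\bibitem{kmo} E.~Karacam, W.~Mio, and O.~B. Okutan. Observable covariance and principal observable analysis for data on metric spaces. arXiv:2506.04003, 2025.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{paley} R.~E. A.~C. Paley. On orthogonal matrices. \emph{J. Math. and Phys.}, 12:311--320, 1933.

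\bibitem{temlyakov} V.~N. Temlyakov. A criterion for convergence of weak greedy algorithms. \emph{Adv. Comput. Math.}, 17:269--280, 2002.

\bibitem{turyn} R.~J. Turyn. A special class of Williamson matrices and difference sets. \emph{J. Combin. Theory Ser. A}, 36:111--115, 1984.

\bibitem{ullrich} M.~Ullrich. Inequalities between s-numbers. arXiv:2405.05509, 2024.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{L:hadamard}}\label{A:hadamard}

A Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows. Sylvester's construction gives one of every order $2^j$, and Turyn \cite{turyn} proved that there is one of every order $4\cdot9^j$. We also use Paley's matrix $S=(\chi(x-y))_{x,y}$, where $\chi$ is the quadratic character of the field with $p$ elements \cite{paley}. It has zero diagonal, entries $\pm1$ elsewhere, and zero row sums. Since $p\equiv1\pmod4$, it is symmetric and $S^2=pI-J$, where $J$ is the all-ones matrix.

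\begin{proof}[Proof of Lemma \ref{L:hadamard}]
The $p\times(p+1)$ matrices $E_\pm=[\,\one\mid\pm S-I\,]$ have entries $\pm1$ and zero row sums, and
\[
E_\pm E_\pm^{\top}=(p+1)I\mp2S,\qquad E_+E_-^{\top}=E_-E_+^{\top}=J+I-S^2 .
\]
Hence the $4p\times4(p+1)$ matrix
\[
E=\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\begin{pmatrix}E_+&E_-\\E_-&-E_+\end{pmatrix}
\]
has entries $\pm1$ and orthogonal rows. Each row sums to zero on each of the four consecutive sets of $p+1$ columns.

Divide the groups of $B$ into $P-1$ quadruples. For $1\leq l\leq P-1$, let $w_{l,1},\ldots,w_{l,4p}$ be the rows of $rE$, viewed as functions supported on the $l$th quadruple. Let $w_{P,i}=\sum_jH_{ij}v_j$, where $H$ is a Hadamard matrix of order $4p$. The $4pP$ functions $w_{l,i}$ are mutually orthogonal, and each has squared norm $br^2/(P-1)$. Since $\dim W=4p(P-1)$, they form a basis of $W\oplus\operatorname{span}\{v_1,\ldots,v_{4p}\}$. If $H'$ is a Hadamard matrix of order $P$, then the functions
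\[
\sum_{l=1}^{P}H'_{jl}\,w_{l,i},\qquad 1\leq j\leq P,\quad 1\leq i\leq4p,
\]
form an orthogonal basis of the same space and have the required form.
\end{proof}

\end{document}
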